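# The Sample Complexity of Bayesian Network Scores: Skewness versus Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the equivalent sample size (ESS) is large, the BDeu score favours an edge between independent variables whose distributions are skewed. The usual remedies tune the ESS or replace the score. We show that, in the worst case, none of the standard scores can separate skewness from dependence until the sample is nearly as large as the contingency table. Our results cover every score that sees a table only through the multiset of its counts, including BDeu at any ESS, K2, BDs, BIC, AIC, fNML and qNML. Our first contribution concerns a single edge of strength $\varepsilon$ in a table with $d$ cells. The best such score needs $\Theta(d/(\varepsilon\log d))$ samples, provided that one of the two variables has at least polylogarithmically many states and $\varepsilon\ge(\log d)^3/d$. For two variables with $r$ states this is $r^2/\log r$, whereas about $r$ samples suffice for an optimal test. The same lower bound applies to Fisher's exact test. Our second contribution concerns the whole graph: at every fixed in-degree, including forests, these scores need polynomially more samples than a constraint-based algorithm.

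## 1 INTRODUCTION

The graph learned with the BDeu score [Buntine, 1991, Heckerman *et al.*, 1995] depends strongly on the ESS [Steck & Jaakkola, 2002, Silander *et al.*, 2007]. One reason was identified in [Steck, 2008]. For large ESS, the Bayes factor of an edge is governed by four sums of squared counts, and their combination responds to skewed marginals as well as to dependence. That paper proposed to learn the ESS from the data. Later work found further anomalies [Ueno, 2010, Suzuki, 2017], and several other scores have been introduced [Silander *et al.*, 2008, Scutari, 2016, Silander *et al.*, 2018]. This leaves open how well the best ESS, or the best score of this kind, can do.

Earlier sample-size bounds do not answer this question. They either analyze one score [Friedman & Yakhini, 1996, Zuk *et al.*, 2006] or hold for all algorithms alike [Ghoshal & Honorio, 2017]. Two other results frame the problem. Estimating the entropy of a table with $d$ cells takes order $d/\log d$ samples [Valiant & Valiant, 2011, Jiao *et al.*, 2015, Wu & Yang, 2016], and such estimators improve the Chow–Liu algorithm [Jiao *et al.*, 2016]. Testing independence can take as few as $\sqrt d$ samples [Diakonikolas & Kane, 2016, Canonne *et al.*, 2018]. A score only has to get the sign of a difference right, so the lower bound for estimation does not apply to it.

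Our first contribution shows that the standard scores nevertheless pay the full price of entropy estimation (Section 3, with the proof in Section 4). We construct a skewed independent distribution and a dependent one with the same marginals, whose samples look alike to all of these scores. Our second contribution carries this over to learning the equivalence class of a network (Section 5).

## 2 BRIEF REVIEW OF SCORES AND TESTS

The data consist of $N$ independent records. We compare two graphs $G^-$ and $G^+$ that differ only in the edge $A\leftarrow B$, and $\Pi$ denotes the other parents of $A$. Let $A$, $B$ and $\Pi$ have $r\ge2$, $s\ge2$ and $q\ge1$ (joint) states. The table has $d=qrs$ cells, which is within a factor of four of the degrees of freedom $d_F=q(r-1)(s-1)$. We call the states of $\Pi$ *strata*. Logarithms are natural.

For a set of variables $Y$ with $|Y|$ joint states and counts $N_y$, let

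$$F(Y)=\sum_y\log\frac{\Gamma(N_y+\alpha/|Y|)}{\Gamma(\alpha/|Y|)} .$$

The BDeu log Bayes factor of the edge at ESS $\alpha$ is

$$F(A,B,\Pi)-F(A,\Pi)-F(B,\Pi)+F(\Pi). \tag{1}$$

For large $\alpha$ its leading term is $N(NU-d_F)/(2\alpha)$ [Steck, 2008]. Here the *uniformity measure* $U$ is obtained from Eq. 1 by replacing $F(Y)$ with $|Y|\sum_y(N_y/N)^2$.

We measure the strength of the edge by the conditional mutual information $I=I(A;B\mid\Pi)$. A rule *detects edges of strength $\varepsilon$* if it decides correctly, with probability at least $2/3$, for every distribution with $I=0$ or $I\ge\varepsilon$. We use two known upper bounds.

**Entropy estimation** [Wu & Yang, 2016]. On $d\ge2$ states, for $N\ge Cd/\log d$, there is an entropy estimator whose mean squared error is at most

$$C\left(\frac{d^2}{N^2\log^2d}+\frac{\log^2d}{N}\right) \tag{2}$$

for every distribution, where $C$ is an absolute constant.

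**Testing** [Canonne *et al.*, 2018, Theorem 1.3]. Let $r\le s$. Conditional independence can be distinguished from total variation distance at least $\eta$ to it, with success probability $2/3$, from

$$O\!\left(\eta^{-2}\max\{q^{6/7}(rs)^{2/7},\ q^{3/4}(rs)^{1/2},\ q^{2/3}s^{2/3}r^{1/3}\}\right) \tag{3}$$

samples. A perturbation of size $\eta\le1/2$ changes a conditional entropy of $A$ by at most $\eta\log r+H_2(\eta)$, where $H_2$ is the binary entropy [Alhejji & Smith, 2020]. For fixed $\varepsilon$, Eq. 3 therefore applies to edge detection with $\eta^{-2}=O(\log^2r)$.

## 3 A SINGLE EDGE: THE SAMPLE SIZE THAT SCORES NEED

We first isolate the property that the standard scores share, and then state what it costs.

### 3.1 COUNT PROFILES

**Definition:** *The profile $\Phi_Y$ of a set of variables $Y$ is the multiset of its nonzero counts $N_y$. A decomposable score is count-based if the local score of a variable $X$ with parents $S$ depends on the data only through $\Phi_{X,S}$ and $\Phi_S$.*

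The function of the two profiles is arbitrary, and it may vary with $X$, $S$, $N$ and $\varepsilon$. BDeu is count-based by the form of $F$. So are K2, the Jeffreys-prior score, BIC, AIC, fNML and qNML: each is a sum over the family counts, plus a sum over the parent counts, plus a constant. BDs also uses the number of observed parent states, which $\Phi_S$ determines.

Every count-based score chooses between $G^-$ and $G^+$ on the basis of

$$\Phi=(\Phi_{A,B,\Pi},\ \Phi_{A,\Pi},\ \Phi_{B,\Pi},\ \Phi_\Pi).$$

### 3.2 MAIN RESULT

**Theorem 1:** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) Suppose that $q=1$ or $\max\{r,s\}\ge(\log d)^{120}$, and that*

$$N\le\frac{c\,d}{\varepsilon\log d}.$$

*Then there are distributions $p_0$ and $p_1$ of $(A,B,\Pi)$ such that*

- *they have the same marginal on $(A,\Pi)$ and the same marginal on $(B,\Pi)$,*
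- *$I=0$ under $p_0$ and $I\ge\varepsilon$ under $p_1$,*
- *the two laws of $\Phi$ are within total variation distance $1/10$.*

*(b) There is a count-based, score-equivalent score that detects edges of strength $\varepsilon$ whenever*

$$N\ge C\left(\frac{d}{\varepsilon\log d}+\frac{\log^2d}{\varepsilon^2}\right).$$

The bounds match for $\varepsilon\ge(\log d)^3/d$. We discuss the consequences before giving the proof.

**Corollary 1:** *Under the conditions of Theorem 1(a), the two error probabilities of any rule based on $\Phi$ sum to at least $0.9$ on the pair $p_0,p_1$. This remains true if the rule is randomized and knows the true marginals. In particular, it applies to*

- *every count-based score;*
- *BDeu with an ESS computed in any way from $\Phi$ and the true marginals;*
- *for $q=1$, Fisher's exact test for $r\times s$ tables [Freeman & Halton, 1951] and the permutation likelihood-ratio test. At level $0.05$, their power against $p_1$ is at most $0.15$.*

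The second item includes maximizing the marginal likelihood of the network on $A$, $B$ and $\Pi$ (taken as one node) jointly over the edge and the ESS. The third holds because both test statistics, and their permutation distributions, are determined by $\Phi$.

First, the loss is polynomial, as Table 1 shows. For two variables with equally many states, it is quadratic up to logarithms.

Table 1: Order of the sample size for fixed $\varepsilon$. The last column is Eq. 3 without logarithmic factors.

| Shape $(q,r,s)$ | Best count-based score | Test |
|---|---|---|
| $(1,2,s)$ | $s/\log s$ | $s^{2/3}$ |
| $(1,r,r)$ | $r^2/\log r$ | $r$ |
| $(r,r,r)$ | $r^3/\log r$ | $r^{7/4}$ |

Second, the loss is caused by skewness. Let $q=1$ and let both marginals be uniform. The population value of $U$ is then $d\sum p(a,b)^2-1$. It vanishes under independence and is at least $I$ in general. Hence the sum of squared counts detects the edge from $O(\sqrt d/\varepsilon)$ samples [Diakonikolas *et al.*, 2019]. Allowing skewed marginals raises $\sqrt d$ to $d/\log d$, even when those marginals are known.

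**Proof of Theorem 1(b):** Average the estimator in Eq. 2 over all orderings of the records, all relabellings of the states and any internal randomness. By convexity this does not increase its maximal risk, and the result $\hat H$ is a function of the profile. Give $X$ with parents $S$ the local score $\hat H(S)-\hat H(X,S)$, minus $\varepsilon/2$ per parent, with $\hat H(\emptyset)=0$. Reversing a covered edge leaves the total unchanged, so the score is score-equivalent. It prefers $G^+$ exactly when the resulting estimate of $I$ exceeds $\varepsilon/2$. Eq. 2 and Chebyshev's inequality give the claim. □

### 3.3 ILLUSTRATION

Consider the two tables

$$p_0=\frac1{90}\begin{pmatrix}5&2&2&2&2&2\\25&10&10&10&10&10\end{pmatrix},\qquad p_1=\frac1{90}\begin{pmatrix}15&0&0&0&0&0\\15&12&12&12&12&12\end{pmatrix}.$$

The first is independent, while the second has $I\approx0.22$. They have the same row sums, column sums and sum of squares, so both have $U=4/45$. Making the light columns more skewed raises the sum of squares, and flattening the heavy column lowers it by the same amount. Below we carry out this cancellation for about $\log d$ powers at once.

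## 4 HIDING DEPENDENCE IN SKEWNESS

Theorem 1(a) will follow from the next statement.

**Proposition 1:** *There are absolute constants $c_1,C_1,d_0>0$ with the following property. Let $2\le r\le s$, $d\ge d_0$ and $s\ge(\log d)^{120}$. Put $L=\lceil\log d\rceil$ and $M=d/L$, and let $N\ge C_1M$. Then there is a pair $p_0,p_1$ as in Theorem 1(a), with $I\ge c_1M/N$ in place of $I\ge\varepsilon$.*

We first match power sums, so that the joint profile has nearly the same mean under both distributions. This is not enough, because the four profiles are correlated and a rule may use their exact values. We therefore go on to couple the marginal profiles exactly, and then absorb the remaining difference in the joint profile.

In this section, $c$, $C$ and all implied constants are absolute, $d$ is large, and $o(1)$ is uniform as $d\to\infty$.

### 4.1 MATCHING THE POWER SUMS

Replacing a pair of entries $(1,5)$ by $(0,6)$ or by $(3,3)$ changes the sum of their $j$-th powers by, respectively,

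$$D_+(j)=6^j-5^j-1,\qquad D_-(j)=2\cdot3^j-5^j-1.$$

Both vanish for $j=1$. Let $w(x)=x^2+x^{11}$. The next lemma uses the duality between moments and polynomial approximation, as do the entropy bounds in [Jiao *et al.*, 2015, Wu & Yang, 2016].

**Lemma 1:** *There are absolute constants $\kappa\in(0,1)$ and $C_0\ge1$ with the following property. For every $L\ge2$ and $0<\gamma\le1/12$, there are at most $L$ points $x_i\in[\kappa,L^2]$, signs $e_i$ and weights $\sigma_i>0$ such that*

$$\gamma^{j-1}D_+(j)+\sum_i\sigma_iD_{e_i}(j)\,x_i^j=0\quad(2\le j\le L),\qquad\sum_i\sigma_iw(x_i)\le C_0\gamma. \tag{4}$$

**Proof:** For a real polynomial $\varphi(x)=\sum_{j=2}^La_jx^j$, define

$$\Delta_+\varphi(x)=\varphi(6x)-\varphi(5x)-\varphi(x),\qquad\Delta_-\varphi(x)=2\varphi(3x)-\varphi(5x)-\varphi(x).$$

Put $\psi(x)=\varphi(x)/x^2$ and $H=\sup_{0<x\le L^2}|\varphi(x)|/w(x)$.

*Step 1: $H$ controls the coefficients.* By V. Markov's inequality, if a polynomial of degree at most $m$ is bounded by $1$ on $[0,L^2]$, then its coefficient of $x^j$ is at most $(2m/L)^{2j}/(2j)!$ in absolute value. With the Chebyshev polynomial $T_L$, let

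$$V(x)=\frac{1-T_L(1-2x/L^2)}{2x}.$$

Then $V(0)=1$, and $0\le V(x)\le\min\{1,1/x\}$ on $(0,L^2]$. On the complex unit disc, the coefficient bound gives $|V-1|\le(\cosh2-3)/2<1/2$.

The polynomial $\psi V^9$ has degree at most $10L$ and is bounded by $2H$ on $[0,L^2]$. It is therefore bounded by $2H\cosh20$ on the disc. Thus $|\psi|\le C_2H$ on the disc, with $C_2=2^{10}\cosh20$. Cauchy's estimates give $|a_j|\le C_2H$ for all $j$, and $|\psi'|\le4C_2H$ on $[0,1/2]$.

*Step 2: if $\Delta_\pm\varphi\le w$ on $[\kappa,L^2]$, then $H\le20$.* Note that $w(ax)\le a^2w(x)$ for $0\le a\le1$. For $6\kappa\le x\le L^2$, apply the hypothesis on $\Delta_+$ at $x/6$ and the one on $\Delta_-$ at $x/5$:

$$\varphi(x)\le\frac{1+26H}{36}\,w(x),\qquad-\varphi(x)\le\frac{1+19H}{25}\,w(x).$$

Hence $|\varphi|/w\le1+0.76H$ on this range. For $x<6\kappa$, Step 1 gives

$$\frac{|\varphi(x)|}{w(x)}\le|\psi(x)|\le(1+0.76H)\bigl(1+(6\kappa)^9\bigr)+24\kappa C_2H\le2+0.9H,$$

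once $\kappa$ is a sufficiently small constant. So $H\le2+0.9H$, that is, $H\le20$.

*Step 3: duality.* Consider the functional $\ell(\varphi)=-\Delta_+\varphi(\gamma)/\gamma$. For $\varphi$ as in Step 2,

$$\ell(\varphi)\le\frac{20C_2}{\gamma}\sum_{j\ge2}(6\gamma)^j\le C_0\gamma,\qquad C_0=1440\,C_2.$$

By the separation theorem, $\ell/(C_0\gamma)$ lies in the convex hull of $0$ and the functionals $\varphi\mapsto\Delta_\pm\varphi(x)/w(x)$ with $x\in[\kappa,L^2]$. This hull is compact and lies in a space of dimension $L-1$. By Carathéodory's theorem, $L$ points suffice. Evaluating at the monomials gives Eq. 4. □

### 4.2 THE TWO DISTRIBUTIONS

The *rate* of a cell is $N$ times its probability. Each stratum is a table whose rows are states of $A$ and whose columns are states of $B$. We use $R=\lfloor r/2\rfloor$ pairs of rows. Unused states get probability zero. Under $p_0$, every column will be proportional to $(1,5,1,5,\dots)$, so that $I=0$.

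A *tile of scale $t$* occupies one pair of rows and six columns, and each of its columns has total rate $6t$. Its top row is $t$ times one of the following vectors.

| Tile | Top row | Sum of top row | Change in the $j$-th power sum relative to $\tau$, divided by $t^j$ |
|---|---|---|---|
| $\tau$ | $(1,1,1,1,1,1)$ | 6 | $0$ |
| $\tau_*$ | $(1,1,0,0,0,0)$ | 2 | $4D_+(j)$ |
| $\tau_0$ | $(5,1,1,1,1,1)$ | 10 | $0$ |
| $\tau_+$ | $(5,5,0,0,0,0)$ | 10 | $4D_+(j)$ |
| $\tau_-$ | $(3,3,1,1,1,1)$ | 10 | $2D_-(j)$ |

A *strip* consists of $R$ tiles of one scale in the same six columns. Apply Lemma 1 with $\gamma=\min\{1/12,\ \kappa/(4C_0)\}$, and set

$$t_0=\frac1{200L},\quad\lambda=\gamma t_0,\quad t_i=x_it_0,\quad h=\lceil(rs)^{2/5}\rceil,\quad K=\lfloor10^{-8}s/h\rfloor.$$

Since $r\le s$ and $s\ge(\log d)^{120}$, we have $K\ge L^{23}$. Let $\nu_i=K\gamma\sigma_i$ if $e_i=+$, and $\nu_i=2K\gamma\sigma_i$ if $e_i=-$. Eq. 4 and $x_i\ge\kappa$ give $\sum_i\sigma_ix_i\le1/4$, and hence

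$$\sum_i\lceil\nu_i\rceil\le K/8+L\le K,\qquad\sum_i\lceil\nu_i\rceil t_i\le K\lambda/2+L^3t_0<K\lambda.$$

**The core.** Each stratum contains $h$ *groups* of columns. Each group consists of

- $K$ *signal* strips of scale $\lambda$;
- $\lceil\nu_i\rceil$ *mask* strips of scale $t_i$, for each $i$;
- $K$ *balance* strips of a common scale in $(0,\lambda]$, chosen so that the scales of the mask and balance strips sum to $K\lambda$;
- $10^6K$ *plain* strips of scale $\lambda$.

Under $p_0$ all tiles are $\tau$. Under $p_1$ the signal tiles are $\tau_*$, the balance tiles are $\tau_0$, and the plain tiles remain $\tau$.

For the mask strips with index $i$, there are $qR\lceil\nu_i\rceil$ ways to choose a stratum and a tile position within a group. Select $\lfloor qR\nu_i\rfloor$ of them. Under $p_1$, a selected position holds $\tau_{e_i}$ in all $h$ groups of its stratum, and all other mask tiles are $\tau_0$. Thus the groups of one stratum are identical.

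**The switches.** For each $m=2,\dots,L$, add $\lceil s/(Lm^3)\rceil$ pairs of columns to each stratum. On each pair of rows, their rates under both distributions are

$$\begin{pmatrix}m/5&1/5\\m&1\end{pmatrix}.$$

We call such a $2\times2$ block a *switch of order $m$*. There are at least $M/(3m^3)$ of them.

**The filler.** The core and the switches use fewer than $s$ columns per stratum. Since $qhRK\asymp d$, their total rate is $O(M)$. We choose $C_1$ so that this is at most $N/2$. The remaining probability goes to one more column, which is the same under both distributions.

We record four properties of the construction.

*Marginals.* The column sums agree by the definition of a tile. In each top row of a group, the signal strips lose $4K\lambda$ while the mask and balance strips gain $4K\lambda$. So the row sums agree within every group.

*Strength.* It follows that $p_0(a,b,\pi)=p_1(a,\pi)p_1(b,\pi)/p_1(\pi)$. Therefore, under $p_1$,

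$$I=\sum\left(p_1\log\frac{p_1}{p_0}-p_1+p_0\right)\ge\sum_{p_1=0}p_0\ge\frac{4qhRK\lambda}{N}\ge\frac{c_1M}{N},$$

because every term of the first sum is nonnegative.

*Rates.* Every core rate is at most $6L^2t_0\le L/30$. By Eq. 4 and $K\ge L^{23}$, the core rates $t$ of either distribution satisfy

$$\sum t^{j+1}\le C\,qhR\,\bigl(KL^{-j-1}+L^{j+2}\bigr)\le CML^{-j}\qquad(0\le j\le10). \tag{5}$$

*Poisson comparison.* An event concerning the counts in the core and the switches has at most $C$ times the probability that it has for independent Poisson counts with the same rates. Indeed, if these cells have total rate $\rho\le N/2$ and hold $v$ records, the likelihood ratio is

$$\Pr\{\mathrm{Poi}(N-\rho)=N-v\}\big/\Pr\{\mathrm{Poi}(N)=N\}\le C.$$

### 4.3 COUPLING THE MARGINAL PROFILES

Under $p_1$, the row counts and column counts of a stratum are correlated. The next lemma shows that this evidence does not accumulate over the strata once the columns are pooled. For one stratum and one group, this is the broken-sample problem. We take the expansion over cycles from its analysis [Bai & Hsing, 2005, Jiao *et al.*, 2025].

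**Lemma 2:** *Let a finite set of records be partitioned into strata, and also into groups. Let $\omega_z$ be the largest fraction of a stratum's records that lie in groups of size $z$, and let $W=\sum_z\omega_z$. Each record independently receives a pair $(a,\beta)$ from a finite set. Under the null, its law is a positive product distribution $Q$. Under the alternative, its law $P_\pi$ depends only on its stratum, has the marginals of $Q$, and satisfies $\chi^2(P_\pi\|Q)\le\delta$.*

*Observe the counts of $a$ in each stratum, and the multiset of the groups' count vectors of $\beta$. The $\chi^2$-divergence of the alternative law of this observation from its null law is at most $\sum_{m\ge1}(2eW\delta)^m$.*

**Proof:** Let $g$ be a uniform permutation of the records that preserves each stratum. Let $g'$ be an independent uniform permutation that maps groups onto groups. Let $E$ and $E'$ be the operators that average a function of a sequence over $g$ and over $g'$. Under the null, they are the conditional expectations given the two parts of the observation, and these parts are independent.

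Let $\mathcal K_\pi$ be the operator with kernel $P_\pi/Q$, from functions of $\beta$ to functions of $a$, in the $L^2$ spaces of the marginals. Splitting off the constants gives $\mathcal K_\pi^*\mathcal K_\pi=1\oplus J_\pi$. Here $J_\pi$ is positive semidefinite with trace $\chi^2(P_\pi\|Q)\le\delta$. Let $\mathcal K$ be the tensor product of these operators over the records.

The likelihood ratio of the observation is the kernel of $E\mathcal KE'$. The factors of $\mathcal K$ agree within each stratum, so $E\mathcal K=\mathcal KE$. Hence

$$1+\chi^2=\|E\mathcal KE'\|_{\mathrm{HS}}^2=\operatorname{tr}(\mathcal K^*\mathcal K\,EE').$$

The trace of a tensor product composed with a permutation factorizes over the cycles of the permutation. A cycle of length $v$ contributes $1+\operatorname{tr}(J_{\pi_1}\cdots J_{\pi_v})$, which has absolute value at most $1+\delta^v$. Expanding the product over cycles gives

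$$1+\chi^2\le\sum_S\delta^{|S|}\Pr\{gg'S=S\}, \tag{6}$$

where $S$ ranges over all sets of records.

Fix $m\ge1$, and let $\mathcal O$ be an orbit of $m$-element sets under the permutations $g'$. For $S\in\mathcal O$, the set $g'S$ is uniform on $\mathcal O$. Thus

$$\sum_{S\in\mathcal O}\Pr\{gg'S=S\}=\frac1{|\mathcal O|}\sum_{S\in\mathcal O}\Pr\{g^{-1}S\in\mathcal O\}. \tag{7}$$

Colour each record by the size of its group. All sets in $\mathcal O$ have the same colour counts $(m_z)$. An orbit is determined by one integer partition of each $m_z$, so at most $2^m$ orbits share these counts.

Within each stratum, $g^{-1}$ samples without replacement. Moreover, $u(u-1)\cdots(u-v+1)\ge(u/e)^v$ for $v\le u$. Hence $g^{-1}S$ has colour counts $(m_z)$ with probability at most

$$e^m\,m!\prod_z\frac{\omega_z^{m_z}}{m_z!}.$$

This bounds Eq. 7. Summing over the orbits and the colour counts gives $(2eW)^m$. Inserting this in Eq. 6 proves the lemma. □

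We apply the lemma to the core. Under both distributions, every group has the same total rate $\mu\asymp(rs)^{3/5}/L$. Let $f$ be the Poisson probability function with mean $\mu$. By the Poisson comparison, Chernoff bounds and a union bound over $O(d)$ events, the following hold with probability $1-o(1)$:

- every group size is within $3\sqrt{\mu L}\le\mu/2$ of $\mu$;
- for each $z$, every stratum has at most $6hf(z)+4L$ groups of size $z$.

In this case $\omega_z\le24f(z)+16L/h$, and only $O(\sqrt{\mu L})$ sizes occur. Consequently,

$$W\le24+O\bigl(L(rs)^{-1/10}\bigr)\le25.$$

Condition on the group of each core record, and let $\beta$ be the position of its column within the group. The ratio $p_1/p_0$ lies in $[0,5]$. It differs from $1$ on at most a fraction $2\cdot10^{-6}$ of a group's probability, so we may take $\delta=32\cdot10^{-6}$. Lemma 2 gives $\chi^2<0.005$, and hence a total variation distance below $0.04$.

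We now couple two samples, one from $p_0$ and one from $p_1$. They have the same group sizes and identical records outside the core. Given the group sizes, the two cores are coupled, independently of the outside records, so that the observations of Lemma 2 agree with maximal probability. With probability at least $0.96-o(1)$, the samples then have the same counts $N_{a,\pi}$ and the same profile $\Phi_{B,\Pi}$. On this event their three marginal profiles agree.

### 4.4 SMOOTHING THE JOINT PROFILE

Let $\Psi_m$ be the number of cells holding at least $m$ records. Since $\sum_{m\ge1}\Psi_m=N$, the numbers $\Psi_m$ with $m\ge2$ determine $\Phi_{A,B,\Pi}$. Let $Z_m$ be the difference in $\Psi_m$ between the coupled samples. Only the core contributes to it.

**Lemma 3:** *With probability $1-o(1)$, $Z_m=0$ for all $m>L$. For $2\le m\le L$,*

$$\mathbb E|Z_m|\le C\sqrt M\,\bigl(L^{-(m-1)/2}+L^{-5}\bigr).$$

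**Proof:** A cell of rate $t\le L/30$ holds more than $L$ records with probability at most $t^{L+1}/L!\le te^{-2L}$. Summing over the core gives $O(Me^{-2L})=o(1)$.

The probability that a cell holds at least $m\ge2$ records is a polynomial in its rate $t$, with no constant or linear term. Expanding the binomial probabilities shows that its coefficient of $t^j$ is at most $2^j/j!$ in absolute value. For $t\le L/30$, the terms of degree above $L$ therefore sum to at most $te^{-L}$ in absolute value.

Suppose first that we could use exactly $qhR\nu_i$ tiles $\tau_{e_i}$ for each $i$, counting fractions of tiles proportionally. For $2\le j\le L$, the $j$-th power sums of the two cores would differ by

$$4qhRK\gamma\,t_0^j\Bigl(\gamma^{j-1}D_+(j)+\sum_i\sigma_iD_{e_i}(j)x_i^j\Bigr)=0.$$

Rounding affects at most $Lh$ tiles, each with twelve cells. Since $(rs)^{1/10}\ge(\log d)^{12}$, we obtain

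$$|\mathbb EZ_m|\le CMe^{-L}+12Lh\le C\sqrt M\,L^{-5}.$$

It remains to bound the fluctuations. Deleting a record changes the core's contribution to $\Psi_m$ by at most one. It does so only if at least $j=\min\{m-1,10\}$ other records share its cell. In a cell of rate $t$, this has probability at most $t^j$. By the Efron–Stein inequality and Eq. 5, the core's contribution has variance at most $\sum t^{j+1}\le CML^{-j}$ under either distribution. Adding the two standard deviations to $|\mathbb EZ_m|$ proves the lemma. □

**Proof of Proposition 1:** We hide the differences $Z_m$ in the switches. Heavy cells also serve as noise in [Diakonikolas & Kane, 2016]. Here the noise must preserve the margins, so we use the basic moves of [Diaconis & Sturmfels, 1998].

With $u=\lfloor m/5\rfloor$, call a switch of order $m$ *active* if its counts are

$$\begin{pmatrix}u&1\\m&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}u+1&0\\m-1&1\end{pmatrix}.$$

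The two patterns have the same row and column sums. For Poisson counts, Stirling's formula shows that a switch is active with probability at least $c/m$. By the Poisson comparison and a Chernoff bound, with probability $1-o(1)$ there are at least $cM/m^4$ active switches of every order $m$.

Let $\mathcal F$ consist of both cores, the set of active switches, and all counts outside the active switches. It determines the marginal profiles of both samples, the differences $Z_m$, and the values $\Psi_m$ for $m>L$.

Given $\mathcal F$, the active switches choose their patterns independently, because multinomial probabilities factor over cells. The odds of the second pattern are $m/(u+1)\in[2,5]$. Let $\xi_m$ count the second patterns of order $m$. Then the $\xi_m$ are conditionally independent binomial variables.

Passing from the first pattern to the second changes $(\Psi_2,\dots,\Psi_L)$ by

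$$\mathbf v_m=-\mathbf e_m+\mathbf e_{\lfloor m/5\rfloor+1},$$

where $\mathbf e_2,\dots,\mathbf e_L$ are the unit vectors and $\mathbf e_1=0$. Since $\lfloor m/5\rfloor+1<m$, each $-\mathbf e_m$ is a sum of distinct vectors $\mathbf v_{m'}$ with $m'\le m$. Thus $(Z_2,\dots,Z_L)=\sum_my_m\mathbf v_m$, with $\mathcal F$-measurable integers $y_m$ that satisfy

$$|y_m|\le\sum_{m'=m}^L|Z_{m'}|.$$

Consider the event that the marginal profiles agree, that $Z_m=0$ for all $m>L$, and that enough switches are active. It is determined by $\mathcal F$ and has probability at least $0.96-o(1)$. On this event, the two values of $\Phi$ are the same function of $\xi$ and of $\xi+y$, respectively.

By unimodality, shifting a binomial variable by one changes its law in total variation by its largest point probability. For $\xi_m$ this is at most $Cm^2/\sqrt M$. By Lemma 3, the distance between the two laws of $\Phi$ is therefore at most

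$$0.04+o(1)+C\sum_{m=2}^Lm^2\bigl(L^{-(m-1)/2}+L^{-4}\bigr)=0.04+o(1).$$

This is below $1/10$ for $d\ge d_0$. □

### 4.5 ALL SAMPLE SIZES

**Proof of Theorem 1(a):** By symmetry, assume $r\le s$.

If $\varepsilon N\le1/50$, let $p_1$ be a $2\times2$ table in one stratum with $I=\varepsilon$, and let $p_0$ be the product of its marginals. By Pinsker's inequality, the laws of the entire samples are within distance $\sqrt{\varepsilon N/2}\le1/10$.

Now let $\varepsilon N>1/50$. Fix an integer $s_0$ such that all $s'\ge s_0$ satisfy $s'\ge(2\log s')^{120}$ and $2s'\ge d_0$. If $s<s_0$, then $d$ is bounded, and a small choice of $c$ excludes this case.

Otherwise, reduce the shape in steps of one: first $q$ down to $1$, then $r$ down to $2$, and then $s$ down to $s_0$. Every shape in this sequence meets the conditions on the shape in Proposition 1. Its value of $M$ falls by a factor of at most two at each step.

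For small $c$, the original shape satisfies $c_1M\ge\varepsilon N$. Take the last shape that does. Either $M\le2\varepsilon N/c_1$, or this is the final shape and $M$ is a constant. In both cases $M=O(\varepsilon N)$, so $N\ge C_1M$ if $\varepsilon_0$ is small. Proposition 1, applied to this subtable, gives the required pair. □

## 5 THE WHOLE GRAPH: SCORES VERSUS TESTS

We now show that the loss persists when the score is maximized exactly over all graphs. Consider $n\ge k+1$ variables with $r$ states each, whose distribution factorizes over a graph of in-degree at most $k$. Call the network *$\varepsilon$-faithful* if $I(X;Y\mid S)\ge\varepsilon$ whenever $X$ and $Y$ are d-connected given $S$. A score *succeeds* if all of its maximizers among the graphs of in-degree at most $k$ are Markov equivalent to the true graph.

**Theorem 2:** *For each $k\ge1$ there are $c_k,\varepsilon_k,r_k>0$ such that the following holds for fixed $\varepsilon\le\varepsilon_k$ and all $r\ge r_k$.*

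*(a) If $N\le c_kr^{k+1}/(\varepsilon\log r)$, then every count-based, score-equivalent score fails with probability at least $0.45$ on some $\varepsilon$-faithful network. Score equivalence is not needed if the search is restricted to a correct variable order.*

*(b) A constraint-based algorithm recovers the equivalence class of every $\varepsilon$-faithful network, with probability at least $0.99$, from*

$$O_{k,\varepsilon}\!\left(r^{\max\{3k/4+1,\ (6k+4)/7\}}\,\log^2r\,\log n\right)$$

*samples.*

The exponent in (b) is below $k+1$ for every $k$. For forests it is $7/4$. Thus the Chow–Liu algorithm with edge weights $\hat H(X)+\hat H(Y)-\hat H(X,Y)$ is polynomially suboptimal, whichever label-invariant entropy estimator and edge penalty it uses. Part (b) is the known combination of optimal tests with a constraint-based search (cf. [Wadhwa & Dong, 2021]) and is included for comparison.

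**Proof:** (a) Order $k+1$ of the variables as $\Pi,B,A$, where $\Pi$ has $k-1$ members. Let $G^+$ be the complete graph in this order, and let $G^-$ omit the edge $A\leftarrow B$. Any further variables are isolated. For $k=1$, take the pair from Theorem 1(a).

For $k\ge2$, reserve two states of each variable. On these states, fix a distribution $p^\circ$ that is faithful to $G^-$. Such a distribution exists by [Meek, 1995]. Build the pair of Section 4 on the remaining states, with shape $((r-2)^{k-1},r-2,r-2)$, but distribute the filler according to $p^\circ$.

The filler now occupies its own strata, is conditionally independent there, and is the same under both distributions. The argument of Section 4 therefore applies unchanged. If $\varepsilon N\le1/50$, we instead mix $p^\circ$ in equal parts with a $2\times2$ table of mutual information $2\varepsilon$, or with the product of its marginals.

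Each of the $k+1$ variables reveals whether a record belongs to the filler, which has probability at least $1/2$. By the chain rule, both distributions satisfy

$$I(X;Y\mid S)\ge\tfrac12I_{p^\circ}(X;Y\mid S).$$

Choose $\varepsilon_k\le\varepsilon_0$ below all positive values of the right-hand side. The only d-separation of two of these variables in $G^-$ is that of $A$ and $B$ given $\Pi$. Hence $p_0$ is $\varepsilon$-faithful to $G^-$, and $p_1$ is $\varepsilon$-faithful to $G^+$.

For a score-equivalent score, or for a search in the given order, success under $p_0$ requires $G^-$ to score strictly above $G^+$. Success under $p_1$ requires the reverse. These two events are disjoint and determined by $\Phi$. Their respective probabilities therefore sum to at most $1.1$, so one of them is at most $0.55$.

(b) Test every pair of variables given every set of at most $k$ others, using Eq. 3 with $s=r$ and $q\le r^k$. Majority votes over $O(k\log n)$ independent batches make all answers correct with probability at least $0.99$. Two non-adjacent variables are separated by the parents of one of them. So the answers determine the skeleton, and the separating sets determine the v-structures [Spirtes *et al.*, 2000]. □

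## 6 CONCLUSIONS

The confusion of skewness with dependence was first observed for one score at large ESS. We have shown that in large sparse tables it affects every count-based score. The best of them needs $\Theta(d/(\varepsilon\log d))$ samples to detect an edge in the range covered by Theorem 1, and no choice of the ESS improves on this. The resulting gap to independence tests is quadratic for two variables with equally many states, and it is polynomial for networks of every fixed in-degree.

These are worst-case statements about orders of growth, and we have not optimized the constants. Our lower bound does not treat the case in which both variables have few states while $\Pi$ has very many. It also leaves room for better scores. A score that attains the testing rate must use the positions of the counts, for instance by comparing the same state of the child across parent states. Constructing a decomposable score with this guarantee is a natural next problem.
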